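\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\res}{res}
\newcommand{\Vel}{\textnormal{\textsc{Velocity}}}
\newcommand{\Sam}{\textnormal{\textsc{Sample}}}
\newcommand{\Tree}{\textnormal{\textsc{Tree}}}

\title{Sublinear-Time Algorithms for Diagonally Dominant Systems\\ with Coordinatewise Nonlinearities}
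\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to estimate one coordinate of the solution of a nonlinear system $z_v=f_v((Pz)_v)$. Each row of $P$ has $\ell_1$-norm at most $1-1/\kappa$, where $\kappa\ge2$, and each $f_v:[-1,1]\to[-1,1]$ is an arbitrary $1$-Lipschitz function. Given sampling access to the rows and evaluation access to the functions, we achieve additive error $\eps$ in expected time $\kappa^{O(\log(1/\eps))}$, independently of the dimension and the sparsity. This is polynomial in $\kappa$ for every fixed $\eps$, whereas the earlier general bounds known to us are exponential in $\kappa$. No symmetry, sign pattern, monotonicity or smoothness is assumed.

Given a bound on the solution, the algorithm applies to linear complementarity problems, and to box-constrained and $\ell_1$-regularized quadratic programs, whose matrix is non-singular and diagonally dominant with positive diagonal. For strictly dominant matrices and bounded monotone nonlinearities, the cost is linear in the largest diagonal entry, which is optimal. We also estimate depth-$D$ nested expectations of bounded $1$-Lipschitz functions from $(D+1)^{O(\log(1/\eps))}$ samples. In contrast, placing even a mild nonlinearity on the edges of the Friedkin--Johnsen model can make the query complexity exponential in the weighted degree.
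\end{abstract}

\section{Introduction}

Diagonally dominant (DD) linear systems are among the best understood problems in algorithmic linear algebra. Symmetric ones can be solved in nearly linear time~\cite{ST04}, and Andoni, Krauthgamer and Pogrow~\cite{AKP19} showed that a single coordinate of a well-conditioned one can be estimated after reading a tiny part of the input. Feng, Li and Peng~\cite{FLP25} and Kwok, Wei and Yang~\cite{KWY25} removed the symmetry assumption. For a strictly DD matrix, the cost in~\cite{FLP25} does not depend on the dimension. It is polynomial in the inverse accuracy and in the ratio $\kappa$ of the largest diagonal entry to the dominance margin.

In many applications the coupling between variables is linear and diagonally dominant, but each variable responds nonlinearly. Opinions in a social network are confined to intervals, efforts in a network game are nonnegative, regularizers set small coordinates to zero, and neurons saturate. These models have the form
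\[
z_v=f_v\Big(\sum_w P_{vw}z_w\Big).
\]
The solvers above do not apply to them. They replace the sum by one random term and so follow a single random walk, which is correct only because expectation commutes with linear maps. When $f_v$ has a kink, the standard remedy is to average several recursive estimates before applying $f_v$~\cite{KMN02,RCY18}. Influence travels over distances of order $\kappa$, so this recursion has size exponential in $\kappa$.

In this paper we show that the exponential cost can be avoided for \emph{every} choice of bounded $1$-Lipschitz functions $f_v$. We also prove that it cannot be avoided when the nonlinearity acts on differences along edges. We then apply both results to opinion estimation in nonlinear Friedkin--Johnsen models.

\subsection{Main results}

\paragraph{The problem and computational model.}
All our algorithms go through the following normal form.

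\begin{definition}[$\kappa$-system]\label{def:system}
Let $\kappa\ge2$ and $\gamma=1-1/\kappa$. A \emph{$\kappa$-system} consists of a matrix $Q\in\R^{n\times n}$ with $\norm Q\le1$ and $1$-Lipschitz functions $f_v:[-1,1]\to[-1,1]$ for $v\in[n]$. Its \emph{solution} is the unique $z^*\in[-1,1]^n$ with
\[
z^*_v=f_v\big(\gamma(Qz^*)_v\big)\qquad\text{for all }v\in[n].
\]
\end{definition}

Here $\norm Q$ is the maximum absolute row sum. Existence and uniqueness follow from the contraction principle.

\begin{definition}[$(Q,f)$-oracle]\label{def:oracle}
The oracle answers two kinds of queries at unit cost.
\begin{enumerate}
\item \textbf{Evaluation query:} on input $(v,x)$, it returns $f_v(x)$.
\item \textbf{Step query:} on input $v$, it returns a fresh random pair $(w,\sigma)\in[n]\times[-1,1]$ such that $\E[\sigma x_w]=(Qx)_v$ for every $x\in\R^n$.
\end{enumerate}
\end{definition}

We measure time with unit-cost real arithmetic, including sampling from the uniform, exponential and logistic distributions. Time bounds are in particular query bounds. Throughout, $0<\eps\le1/2$ and all implicit constants are absolute.

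\subsubsection{Algorithmic results}

\begin{theorem}\label{thm:main}
There is an algorithm that, given $\kappa$, $\eps$, a vertex $u$ and the $(Q,f)$-oracle of a $\kappa$-system, returns $\hat z_u$ with $|\hat z_u-z^*_u|\le\eps$ with probability at least $9/10$. Its expected running time is $\kappa^{O(\log(1/\eps))}$.
\end{theorem}

\begin{remark}
The bound equals $(1/\eps)^{O(\log\kappa)}$, so it is polynomial in either parameter when the other is fixed. We do not prove a bound polynomial in both at once, and the constant in our exponent is large. Aborting after five times the expected bound gives a worst-case guarantee with success probability $2/3$, which a median of independent runs amplifies.
\end{remark}

We next state the consequences for DD matrices. A matrix $S$ is \emph{$\delta$-DD} if $|S_{vv}|\ge\delta+d_v$ for all $v$, where $d_v=\sum_{w\ne v}|S_{vw}|$. Assume that $S$ has positive diagonal, put $S_{\max}=\max_vS_{vv}$, and consider the system
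\begin{equation}\label{eq:incl}
b_v-(Sz)_v\in\phi_v(z_v)\qquad\text{for all }v\in[n].
\end{equation}
Each $\phi_v$ is a maximal monotone relation on $\R$, that is, the subdifferential of a proper closed convex function $c_v:\R\to\R\cup\{+\infty\}$. The choice $c_v=0$ gives $Sz=b$. The indicator of $[0,\infty)$ gives the linear complementarity problem. For symmetric $S$, solving~\eqref{eq:incl} means minimizing $\frac12z^\top Sz-b^\top z+\sum_vc_v(z_v)$, which covers box constraints and $\ell_1$ penalties.

The \emph{$(S,b,\phi)$-oracle} has two queries from~\cite{FLP25}. A vertex query returns $S_{vv}$, $d_v$ and $b_v$. A random walk query returns $w\neq v$ with probability $|S_{vw}|/d_v$, together with $S_{vw}$. In addition, for $\alpha>0$ the oracle evaluates the resolvent $\res_{v,\alpha}(x)$, the unique $z$ with $x\in z+\alpha\phi_v(z)$. In the examples above this is clipping or soft thresholding.

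\begin{theorem}\label{thm:dd}
Let $S$ have positive diagonal, and let $z^*$ solve~\eqref{eq:incl}. Given the $(S,b,\phi)$-oracle, $S_{\max}$, $\eps$, a vertex $u$ and a bound $R\ge\norm{z^*}$, one can estimate $z^*_u$ to within $\eps R$ with probability at least $9/10$ in expected time
\begin{enumerate}
\item $(1+S_{\max}/\delta)^{O(\log(1/\eps))}$, if $S$ is $\delta$-DD for a given $\delta>0$;
\item $(\kappa_\infty/\eps)^{O(\log(1/\eps))}$, if $S$ is $0$-DD and non-singular, and $\kappa_\infty\ge\norm S\norm{S^{-1}}$ is given.
\end{enumerate}
\end{theorem}

When the nonlinear term is bounded, the dependence on $S_{\max}$ becomes linear.

\begin{theorem}\label{thm:bounded}
Let $S$ be $\delta$-DD with $\delta>0$ and positive diagonal. Suppose that $|b_v-\lambda|\le\beta$ for all $v$, all $x\in\R$ and all $\lambda\in\phi_v(x)$. Given the $(S,b,\phi)$-oracle, $\delta$, $\beta$, $\eps$ and $u$, one can estimate coordinate $u$ of the solution of~\eqref{eq:incl} to within $\eps\beta/\delta$ with probability at least $9/10$ in expected time
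\[
\frac{S_{\max}}{\delta}\cdot(1/\eps)^{O(\log(1/\eps))}.
\]
\end{theorem}

\paragraph{Comparison to \cite{FLP25}.}
For $\phi=0$, Feng, Li and Peng obtain fully polynomial bounds, and their algorithms remain preferable in that case. Theorems~\ref{thm:dd} and~\ref{thm:bounded} are nonlinear counterparts of their results for non-singular matrices, with $\beta$ in the role of $\norm b$. They also prove that $\Omega(S_{\max})$ queries are needed when $\phi=0$, $\delta=\beta=1$ and $\eps$ is a small constant. The dependence on $S_{\max}$ in Theorem~\ref{thm:bounded} is therefore optimal.

\medskip
Since Theorem~\ref{thm:main} does not depend on $n$, it also applies to very large implicit systems.

\begin{corollary}[Nested expectations]\label{cor:nested}
Let $X_0,\dots,X_D$, with $D\ge1$, be a Markov chain on a finite state space, whose transitions can be sampled from any given state. Let $f_{t,x}:[-1,1]\to[-1,1]$ be $1$-Lipschitz, and define
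\[
Z_D(x)=f_{D,x}(0),\qquad Z_t(x)=f_{t,x}\big(\E[Z_{t+1}(X_{t+1})\mid X_t=x]\big).
\]
Then $Z_0(x)$ can be estimated to within $\eps$ with probability at least $9/10$, using $(D+1)^{O(\log(1/\eps))}$ transitions and function evaluations in expectation.
\end{corollary}

\paragraph{Comparison to nested Monte Carlo.}
Direct nesting has cost exponential in $D$~\cite{KMN02,RCY18}. The multilevel estimator of Syed and Wang~\cite{SW23} has a nearly optimal dependence on $\eps$ for fixed $D$, but its constants grow at least exponentially with $D$. For optimal stopping, where $f_{t,x}(y)=\max\{r_t(x),y\}$, Goldberg and Chen~\cite{GC18} obtained a bound polynomial in $D$ with exponent $O(1/\eps)$, through an expansion specific to that problem. Corollary~\ref{cor:nested} needs no such structure. We do not claim that its exponent is the best possible in special cases.

\subsubsection{Lower bound}

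One might hope that diagonal dominance of the Jacobian is all that matters. This is false, even for convex minimization on an undirected graph of bounded degree. Let $\Psi(x)=x^2$ for $x\ge0$ and $\Psi(x)=x^2/2$ for $x<0$.

\begin{theorem}\label{thm:lb}
For every sufficiently large integer $k$ there is a rooted tree, with maximum degree $7$ and $n=2^{\Theta(k)}$ vertices, for which the following holds. Write $u$ for the root and $p(v)$ for the parent of $v$. For $b\in\{0,1\}^n$ let $z^*$ minimize
\begin{equation}\label{eq:edge}
\frac12\sum_v(z_v-b_v)^2+k\sum_{v\ne u}\Psi(z_v-z_{p(v)}).
\end{equation}
Any algorithm that, for every $b$, estimates $z^*_u$ to within $1/64$ with probability at least $2/3$ must read $2^{\Omega(k)}$ entries of $b$ in expectation on some input, even if it knows the tree.
\end{theorem}

Wherever it exists, the Hessian of~\eqref{eq:edge} is $1$-DD with diagonal entries at most $14k+1$.

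\subsubsection{Applications to the Friedkin--Johnsen opinion dynamics}

In the Friedkin--Johnsen model~\cite{FJ90}, the vertices of an undirected graph with weights $w_{vv'}\ge0$ hold innate opinions $b_v\in[0,1]$. The equilibrium minimizes a quadratic potential. We allow each agent an additional convex cost $c_v$, so that the equilibrium $z^*$ minimizes
\begin{equation}\label{eq:fj}
\sum_v\Big(\tfrac12(z_v-b_v)^2+c_v(z_v)\Big)+\tfrac12\sum_{\{v,v'\}\in E}w_{vv'}(z_v-z_{v'})^2 .
\end{equation}
For example, $c_v$ can forbid opinions outside an interval, or charge $|z_v-b_v|$, so that the agent ignores weak social pressure. Let $L$ be the Laplacian and $W$ the maximum weighted degree.

\begin{theorem}\label{thm:fj}
Suppose that each $c_v$ is proper, closed and convex, with a minimizer in $[0,1]$. Given $W$ and the $(I+L,b,\partial c)$-oracle, one can estimate $z^*_u$ to within $\eps$ with probability at least $9/10$ in expected time $(W+2)^{O(\log(1/\eps))}$. If every $c_v$ is $1$-Lipschitz on $\R$, expected time $(W+1)(1/\eps)^{O(\log(1/\eps))}$ suffices.
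\end{theorem}

\paragraph{Comparison to \cite{NDP24,FLP25}.}
These papers treat the case $c_v=0$. Our results distinguish the two natural ways of leaving it. Take $W=\Theta(\log n)$ and a small constant error. With convex costs on the \emph{vertices}, $\operatorname{polylog}n$ queries suffice. With convex costs on the \emph{edges}, $n^{\Omega(1)}$ queries can be necessary, even when their curvature varies only by a factor of two.

\subsection{Technical overview}

\paragraph{Algorithm overview.}
We smooth each $f_v$ by adding logistic noise to its argument, and then remove the noise gradually. This defines a path $z(t)$ from $0$ to $z^*$. Its velocity solves a \emph{linear} DD system,
\[
\dot z_v=a_v\,\gamma(Q\dot z)_v+(\text{forcing term at }v),
\]
where $a_v$ is the slope of the smoothed function at $y_v(t)=\gamma(Qz(t))_v$. A random walk in the style of~\cite{FLP25} could estimate $\dot z_v$, except that its coefficients depend on the unknown numbers $y_v(t)$. Three observations let us run it nevertheless.

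\emph{First, nonlinearity stops the walk.} Draw two noisy copies of $y_v(t)$, and round the slope of $f_v$ at each of them randomly to $\pm1$. If the two signs agree, the walk continues with that sign. If they disagree, it stops. The forcing term can be written as a payoff, collected on stopping, of the order of the noise scale $\mu$. Hence $z(t)$ moves at speed $O(\mu)$, with no factor of $\kappa$.

\emph{Second, noisy copies can be sampled exactly.} Occasionally replacing a logistic variable by the larger or smaller of two copies translates its distribution. A suitable median of copies halves its scale. So a sample centered at $y_v(t)$ is the winner of a tournament among samples centered at $y_v(0)=0$. Each match needs one unbiased estimate of the velocity at an earlier time.

\emph{Third, most tournaments need not be finished.} The walk needs only the signs attached to the two winners, so we halt once all remaining contestants carry the same sign. A match at time $r<t$ is then played with probability at most of order $e^{O(t-r)}$ times the probability that the walk stops at this vertex. A walk may take about $\kappa$ steps, but it stops only once. The cost $c(t)$ of a velocity estimate thus obeys
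\[
c(t)\le C\kappa e^{Ct}+C\int_0^te^{C(t-r)}c(r)\,dr
\]
with an absolute constant $C$, which gives $c(t)=O(\kappa) e^{O(t)}$. Halving the noise takes time $O(\log\kappa)$ along the path, and we halve it $O(\log(1/\eps))$ times.

\paragraph{Proof overview of the lower bound.}
A nonlinearity at a vertex can only stop the walk or change its sign. A nonlinearity on the edges can steer it. We hide a set of favored edges in a tree, and put $b_v=1$ only where the path from the root uses unusually many of them. The steered walk typically reaches such vertices, but any fixed query finds one with exponentially small probability.

\subsection{Other related work}

Several ingredients have precedents. Logistic smoothing of complementarity problems is due to Chen and Mangasarian~\cite{CM96}. Multiplicative stability of DD Hessians under small $\ell_\infty$ moves underlies the box-constrained Newton method of~\cite{CMTV17}. Both are global methods. Grill et al.~\cite{GDM19} use smoothing and linearization around coarse estimates to plan in regularized decision processes, with cost polynomial in $1/\eps$ for a fixed discount and regularization. Multilevel Picard methods~\cite{HJK20} handle semilinear equations in high dimension, with bounds exponential in the product of the horizon and the Lipschitz constant.

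The representation of the term $F(1-F)$ by branching goes back to McKean~\cite{McK75}, and our tournament resembles the ancestral selection graph of Krone and Neuhauser~\cite{KN97}. Sampling exactly from a law whose parameter is known only through unbiased estimates is the Bernoulli factory problem~\cite{KO94}. Recursing only when the outcome is still undetermined is the principle of the sampler of Anand and Jerrum~\cite{AJ22}. Exponential lower bounds for planning on directed trees appear in~\cite{KMN02}.

\section{Preliminaries}

For $a\ge0$ let $\clip_a(x)=\max\{-a,\min\{a,x\}\}$. Let $\Lambda(x)=1/(1+e^{-x})$, and let $\zeta$ have distribution function $\Lambda$. The \emph{logistic law} with center $y$ and scale $\mu$ is the law of $y+\mu\zeta$. If $F$ is its distribution function, its density is $F(1-F)/\mu$.

\begin{lemma}\label{lem:logistic}
Let $F$ and $G$ be logistic distribution functions with a common center and with scales $\mu$ and $\mu/2$.
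\begin{enumerate}
\item[(a)] $F-G=F(1-F)(1-2G)$, and $G'\le2F'$.
\item[(b)] The formula $\Pr[M=k]=k2^k(k!)^2/(2k+1)!$, for $k\ge1$, defines a random integer with finite second moment. The median of $2M+1$ independent samples from $F$ has distribution function $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Halving the scale squares the odds, so $G=\Gamma(F)$, where $\Gamma(p)=p^2/(p^2+(1-p)^2)$. Both $p-\Gamma(p)$ and $p(1-p)(1-2\Gamma(p))$ equal $p(1-p)(1-2p)/(p^2+(1-p)^2)$. Moreover,
\[
\Gamma'(p)=\frac{2p(1-p)}{(1-2p(1-p))^2}=\sum_{k\ge1}k2^k\big(p(1-p)\big)^k\le2 .
\]
This proves (a). The median of $2k+1$ uniform samples from $[0,1]$ has density $\frac{(2k+1)!}{(k!)^2}(p(1-p))^k$. Thus $\Gamma'$ is the mixture of these densities with the stated weights, which sum to $\Gamma(1)-\Gamma(0)=1$. Applying $F^{-1}$ gives the claim about medians. Finally, $\Pr[M=k]=k2^k\int_0^1(p(1-p))^k\,dp\le k2^{-k}$.
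\end{proof}

We also use the usual perturbation bound for contractions: changing every $f_v$ of a $\kappa$-system by at most $\eta$ changes the solution by at most $\kappa\eta$ in $\ell_\infty$.

\section{The Algorithm for Nonlinear DD Systems}\label{sec:alg}

We first replace each $f_v$ by its piecewise linear interpolant on the grid of spacing $1/\lceil4\kappa/\eps\rceil$ in $[-1,1]$, extended by constants to $\R$. This moves the solution by at most $\eps/4$. The new function is $1$-Lipschitz, and its value and right derivative at any point cost two evaluation queries. In this section and in Appendices~\ref{app:path}--\ref{app:main}, $f_v$ and $z^*$ refer to the new system.

\paragraph{The path of solutions.}
Put
\[
\ell=\ln(\kappa+1)>1,\qquad \mu_j=2^{-j}/\ell .
\]
A time $t\ge0$ belongs to \emph{phase} $j=j(t)=\lfloor t/\ell\rfloor$. Define
\[
h_{v,t}=\clip_{t/\ell}\circ f_v,\qquad
\theta(t)=\begin{cases}0&\text{if }j=0,\\ (1+1/\kappa)e^{-(t-j\ell)}-1/\kappa&\text{if }j\ge1.\end{cases}
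\]
In phase $0$ the function $h_{v,t}$ grows from $0$ to $f_v$, and afterwards it equals $f_v$. In each later phase, $\theta$ falls from $1$ to $0$ with $\dot\theta=-(\theta+1/\kappa)$.

The \emph{random level} $J$ at time $t$ is $j-1$ with probability $\theta(t)$, and $j$ otherwise. Let
\[
g_{v,t}(y)=\E\,h_{v,t}(y+\mu_J\zeta).
\]
This function is $1$-Lipschitz in $y$ and takes values in $[-1,1]$. It is continuous in $t$, also between phases. Define $z(t)$ and $y(t)$ by
\begin{equation}\label{eq:path}
z_v(t)=g_{v,t}(y_v(t)),\qquad y(t)=\gamma Qz(t).
\end{equation}
Then $z(0)=y(0)=0$. Call $t$ \emph{regular} if $t/\ell$ is neither an integer nor the value of some $|f_v|$ at a grid point. Every bounded interval contains only finitely many other times.

\paragraph{The probabilistic recurrence.}
Fix $v$, and let $F_{i,t}$ be the logistic distribution function with center $y_v(t)$ and scale $\mu_i$. A \emph{label} of a point $s$ is a random $B\in\{-1,1\}$ with mean $h'_{v,t}(s)$. A \emph{probe} at $(v,t)$ consists of a random level $J$, a point $s\sim F_{J,t}$, a label $B$ of $s$, and the number
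\begin{equation}\label{eq:V}
V=\begin{cases}
\mu_0\,B\,\sgn(f_v(s))\,\one\{|f_v(s)|>t/\ell\}&\text{if }j=0,\\
\mu_{j-1}\,\sgn(s'-s)\,\one\{J=j-1\}&\text{if }j\ge1,
\end{cases}
\end{equation}
where $s'\sim F_{j,t}$ is independent of the rest. Set $\Delta_v(t)=0$ in phase $0$. In phase $j\ge1$ set
\[
\Delta_v(t)=\mu_{j-1}\E\big[f_v'(s)\sgn(s'-s)\big],\qquad s\sim F_{j-1,t}\text{ and }s'\sim F_{j,t}\text{ independent}.
\]

\begin{lemma}\label{lem:path}
The path $z(t)$ is Lipschitz, and it is differentiable at every regular $t$. For two independent probes at $(v,t)$,
\begin{equation}\label{eq:rec}
\dot z_v=\frac{\Delta_v}{\kappa}+\E\big[(B_1-B_2)V_1\big]+\gamma\,\E\Big[\frac{B_1+B_2}2\Big](Q\dot z)_v .
\end{equation}
Moreover, $\norm{\dot z(t)}\le8\mu_{j(t)}$, and $\norm{z((m+1)\ell)-z^*}\le8\cdot2^{-m}$ for every integer $m\ge0$.
\end{lemma}

The second term of~\eqref{eq:rec} comes only from disagreeing labels, and the third only from agreeing labels. So~\eqref{eq:rec} describes a walk that stops at $v$ with probability
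\begin{equation}\label{eq:pi}
\pi_v(t)=1/\kappa+\gamma\Pr[B_1\ne B_2].
\end{equation}

\paragraph{Basic subroutines.}
The procedure $\Tree$ draws the schedule of a tournament and makes no queries. The procedures $\Sam$ and $\Vel$ call each other. All calls use fresh randomness.

\begin{algo}[$\Tree(i,t)$, for $t\ge i\ell$]\leavevmode
\begin{enumerate}
\item Draw an exponential variable $\xi$ of rate $8$, and put $r=t-\xi$.
\item If $r>i\ell$, return a \emph{match} of level $i$ at time $r$. Its children are two independent copies of $\Tree(i,r)$.
\item Otherwise, if $i\ge1$, draw $M$ as in Lemma~\ref{lem:logistic} and return a \emph{median node} at time $i\ell$. Its children are $2M+1$ independent copies of $\Tree(i-1,i\ell)$.
\item Otherwise return a leaf.
\end{enumerate}
\end{algo}

\begin{algo}[$\Sam(v,i,t)$, for $t\ge i\ell$]\leavevmode
\begin{enumerate}
\item Draw $\Tree(i,t)$. On each leaf place a particle at an independent position $\mu_0\zeta$.
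\item Process the internal nodes in increasing order of time. Each node keeps one of its children's particles and discards the others.
\begin{itemize}
\item A median node keeps the particle with the median position.
\item A match of level $i'$ at time $r$ makes a step query at $v$, receives $(w,\sigma)$, and computes $X=\gamma\sigma\cdot\Vel(w,r)$. It keeps the larger position with probability $\frac12+\frac{X}{16\mu_{i'}}$, and the smaller one otherwise.
\end{itemize}
\item Return the position of the particle at the root, which we call the \emph{winner}.
\end{enumerate}
\end{algo}

\begin{algo}[$\Vel(v,t)$, with $j=j(t)$]\leavevmode
\begin{enumerate}
\item With probability $1/\kappa$, stop as follows. If $j=0$, return $0$. If $j\ge1$, draw $s=\Sam(v,j-1,t)$ and $s'=\Sam(v,j,t)$, and return $\mu_{j-1}f_v'(s)\sgn(s'-s)$.
\item Draw independent random levels $J_1,J_2$ for time $t$. Set up the tournaments of $\Sam(v,J_1,t)$ and $\Sam(v,J_2,t)$. Give each particle an independent label, with mean $h'_{v,t}$ at its position. Process the nodes of both trees together in increasing order of time, but \emph{halt as soon as all remaining particles have the same label}.
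\item If the remaining particles have a common label $B$, make a step query at $v$, receive $(w,\sigma)$, and return $B\sigma\cdot\Vel(w,t)$.
\item Otherwise the two winners have different labels. Compute $V_1$ for the first winner by~\eqref{eq:V}, drawing $s'=\Sam(v,j,t)$ if $j\ge1$. Return $2B_1V_1/\gamma$.
\end{enumerate}
\end{algo}

The main algorithm sets
\[
m=\lceil\log_2(16/\eps)\rceil,\qquad T=(m+1)\ell,
\]
and returns $f_u(\Sam(u,m,T))$. The times of matches have continuous distributions, so almost surely $\Vel$ is called only at regular times.

\paragraph{Correctness and running time.}
We analyze one layer of the recursion at a time. A procedure standing in for $\Vel$ is \emph{valid} if, on each input $(w,r)$ with $r$ regular, it uses fresh randomness and returns a number of absolute value at most $8\mu_{j(r)}$ and mean $\dot z_w(r)$.

\begin{lemma}\label{lem:exact}
Suppose that all nested calls to $\Vel$ are answered by a valid procedure. Then $\Sam(v,i,t)$ has distribution function $F_{i,t}$, and Algorithm~3 is itself valid.
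\end{lemma}

\begin{lemma}\label{lem:cost}
There is an absolute constant $C\ge1$ with the following property. Suppose that nested calls are answered by a valid procedure whose expected cost on $(w,r)$ is at most $c(r)$ for all $w$. Put $\Phi(t)=\int_0^te^{C(t-r)}c(r)\,dr$. Then
\begin{align*}
\E[\text{cost of }\Sam(v,i,t)]&\le Ce^{Ct}+C\,\Phi(t),\\
\E[\text{cost of }\Vel(v,t)]&\le Ce^{Ct}+C\,\pi_v(t)\,\Phi(t)+(1-\pi_v(t))\,c(t).
\end{align*}
\end{lemma}

The factor $\pi_v(t)$ in front of $\Phi(t)$ is what removes the exponential dependence on $\kappa$. Appendix~\ref{app:alg} proves the three lemmas and all the algorithmic results.

\section{The Lower Bound}\label{sec:lb}

For Theorem~\ref{thm:lb}, take the complete $6$-ary tree of depth $2k$ with root $u$. Each internal vertex independently chooses three of its children uniformly at random to be \emph{favored}. The \emph{score} $X_v$ is the number of favored vertices minus the number of other non-root vertices on the path from $u$ to $v$. The two inputs are
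\[
b^0=0\qquad\text{and}\qquad b^1_v=\one\{X_v\ge k/22\}.
\]

\begin{lemma}\label{lem:gap}
For $b^0$ we have $z^*_u=0$. For $b^1$ and all sufficiently large $k$ we have $z^*_u>1/32$, whichever children are favored.
\end{lemma}

Appendix~\ref{app:lb} proves this lemma and shows that the two inputs are hard to distinguish.

\appendix

\section{Omitted Proofs for Algorithms}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

The functions $g_{v,t}(y)$ are Lipschitz in $t$, uniformly in $y$. By the perturbation bound, $z(t)$ is Lipschitz. Near a regular time, $g_{v,t}(y)$ is continuously differentiable in $(t,y)$. In phase $0$ this holds because the level set $\{x:|f_v(x)|=t/\ell\}$ is finite. Since $|\partial_yg_{v,t}|\le1$ and $\gamma<1$, the implicit function theorem applies to~\eqref{eq:path}. It gives
\begin{equation}\label{eq:chain}
\dot z_v=\partial_tg_{v,t}(y_v)+\gamma\,\partial_yg_{v,t}(y_v)\,(Q\dot z)_v .
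\end{equation}
By the definition of labels, $\partial_yg_{v,t}(y_v)=\E B$. We claim that
\begin{equation}\label{eq:claim}
\E V=0\qquad\text{and}\qquad \partial_tg_{v,t}(y_v)=\E[BV]+\Delta_v/\kappa .
\end{equation}

In phase $0$, the derivative $h'_{v,t}$ vanishes on the open set $\{|f_v|>t/\ell\}$. There $B$ is a fair sign, so $\E V=0$. Also $BV=\partial_th_{v,t}(s)$ almost surely, because the clipping level grows at speed $1/\ell=\mu_0$. This proves~\eqref{eq:claim} in phase $0$.

In phase $j\ge1$, the independent points $s$ and $s'$ are symmetric about the same center, so $\E V=0$. Write $F=F_{j-1,t}$ and $G=F_{j,t}$. Integration by parts and Lemma~\ref{lem:logistic}(a) give
\[
\int f_v\,dG-\int f_v\,dF=\int f_v'\,(F-G)\,dx=\mu_{j-1}\int f_v'\,(1-2G)\,dF=\Delta_v .
\]
The last step uses $1-2G(s)=\E[\sgn(s'-s)\mid s]$. Since $\dot\theta=-(\theta+1/\kappa)$, we get $\partial_tg_{v,t}(y_v)=(\theta+1/\kappa)\Delta_v$. As $\E[BV]=\theta\Delta_v$, this proves~\eqref{eq:claim}.

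Independence gives $\E[B_2V_1]=\E B\cdot\E V=0$. Now~\eqref{eq:rec} follows from~\eqref{eq:chain} and~\eqref{eq:claim}.

For the speed, choose $v$ maximizing $|\dot z_v|$ and put $p=\Pr[B_1\ne B_2]$. Both $|V_1|$ and $|\Delta_v|$ are at most $2\mu_j$. So~\eqref{eq:rec} yields
\[
\norm{\dot z}\le2\mu_j/\kappa+4\mu_jp+\gamma(1-p)\norm{\dot z}\le8\mu_j\pi_v+(1-\pi_v)\norm{\dot z},
\]
where we used $\gamma\ge1/2$. Hence $\norm{\dot z}\le8\mu_j$.

Finally, $g_{v,t}\to f_v$ uniformly as $t\to\infty$, so $z(t)\to z^*$. Therefore
\[
\norm{z((m+1)\ell)-z^*}\le\sum_{j>m}8\mu_j\ell=8\cdot2^{-m}.\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:exact}}

A match of level $i$ occurs at a time $r>i\ell$. Thus $|X|\le8\mu_{j(r)}\le8\mu_i$, and the probability it uses lies in $[0,1]$. Also $\E X=\gamma(Q\dot z(r))_v=\dot y_v(r)$. Hence, independently of its two contestants, the match keeps the larger one with probability
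\[
a(r)=\frac12+\frac{\dot y_v(r)}{16\mu_i}.
\]

We use induction on $i$. Fix $x\in\R$ and put $H(t)=\Pr[\Sam(v,i,t)\le x]$. First, $H(i\ell)=F_{i,i\ell}(x)$. For $i=0$ this holds because $y_v(0)=0$. For $i\ge1$ it follows from the induction hypothesis and Lemma~\ref{lem:logistic}(b). Next, conditioning on the root of the tree gives
\[
H(t)=e^{-8(t-i\ell)}H(i\ell)+\int_{i\ell}^t8e^{-8(t-r)}\Big(aH^2+(1-a)(2H-H^2)\Big)(r)\,dr .
\]
So $H$ is absolutely continuous, and almost everywhere
\[
\dot H=8(1-2a)H(1-H)=-\frac{\dot y_v}{\mu_i}H(1-H).
\]
The function $t\mapsto F_{i,t}(x)=\Lambda((x-y_v(t))/\mu_i)$ solves the same equation with the same initial value. The right-hand side is Lipschitz in $H\in[0,1]$, so the two functions coincide.

Now consider Algorithm~3, and imagine playing both tournaments of Step~2 to the end. Selection never looks at labels, so the winners, with their levels and labels, are distributed as in two independent probes. If the remaining particles ever share a label, both winners have that label. Halting early therefore does not change the output.

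Steps~1, 4 and 3 contribute, respectively, the three terms of~\eqref{eq:rec} to the expected output. So the mean is $\dot z_v(t)$. Their outputs are bounded by $2\mu_j$, by $4\mu_j/\gamma\le8\mu_j$, and by $8\mu_j$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

\paragraph{The size of a tournament.}
Generate $\Tree(i,t)$ backward in time from $t$. Let $Z_r$ be the number of lineages just above time $r$, and let $Z_0$ be the number of leaves. Each lineage splits in two at rate $8$. At each of the times $i\ell,\dots,\ell$, every lineage is replaced by an independent number $2M+1$ of lineages. At a regular time $r$, all lineages have level $\min\{i,j(r)\}$.

Between multiples of $\ell$, the moment $\E Z^2$ grows at rate $8\E[Z(2Z+1)]\le24\E Z^2$. At each multiple it is multiplied by at most $\E(2M+1)^2$. Since $\ell>1$, the interval $[r,t]$ contains at most $1+t-r$ multiples. Hence there is an absolute constant $C_1$ such that
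\begin{equation}\label{eq:Z}
\E Z_r^2\le C_1e^{C_1(t-r)}\qquad(0\le r\le t).
\end{equation}
We choose $C_1$ so that~\eqref{eq:Z} also holds for the total count in two independent trees of any given levels.

Outside nested calls, all the work on one or two trees takes time $O(Z_0^2)$. This includes drawing them, labeling the particles and sorting the nodes. Matches occur at rate $8Z_r$, and each nested call uses fresh randomness. So the nested calls of a complete tournament have expected cost at most
\begin{equation}\label{eq:full}
\int_0^t8\,\E[Z_r]\,c(r)\,dr\le8C_1\int_0^te^{C_1(t-r)}c(r)\,dr .
\end{equation}
This proves the bound for $\Sam$.

In $\Vel(v,t)$, the probability of returning in Step~1 or Step~4 is $\pi_v(t)$. These steps run at most two fresh complete tournaments. Step~3 is reached with probability $1-\pi_v(t)$. It remains to bound the nested calls in Step~2.

\paragraph{The minority label was already rare.}
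Fix $v$ and $t$. Choose a sign that a probe at $(v,t)$ receives as its label with probability at most $1/2$, and call it the \emph{minority label}. Let $\chi(x)$ be the probability that a particle at $x$ receives this label. The function $\chi$ is determined by $h_{v,t}$ and stays fixed below. For $r\le t$ define
\[
q_i(r)=\int\chi\,dF_{i,r},\qquad
\bar q(r)=\theta(r)\,q_{j(r)-1}(r)+(1-\theta(r))\,q_{j(r)}(r),
\]
where the first summand is absent in phase $0$. The function $\bar q$ is continuous, also between phases, and is piecewise Lipschitz.

For $i\le j(r)$, the logarithm of the density of $F_{i,r}$ at any point has $r$-derivative at most $|\dot y_v(r)|/\mu_i\le8$ in absolute value. Thus $|\dot q_i|\le8q_i$. In a phase $j(r)\ge1$ this gives
\[
\frac{d\bar q}{dr}\ge-8\bar q-(\theta+1/\kappa)\,q_{j(r)-1}\ge-9\bar q-1/\kappa .
\]
In phase $0$ the derivative is at least $-8\bar q$. It follows that $e^{9r}(\bar q(r)+1/\kappa)$ is nondecreasing.

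Since $\bar q(t)\le1/2$, we have $\Pr[B_1\ne B_2]=2\bar q(t)(1-\bar q(t))\ge\bar q(t)$. So $\bar q(t)+1/\kappa\le2\pi_v(t)$ by~\eqref{eq:pi}, and
\[
\bar q(r)\le2e^{9(t-r)}\pi_v(t).
\]

Let $J$ be a random level for time $t$. If $r$ lies in an earlier phase than $t$, then $\min\{J,j(r)\}=j(r)$. If $r$ lies in the same phase, then $\min\{J,j(r)\}=J$, which equals $j(r)-1$ with probability $\theta(t)\le\theta(r)$. Lemma~\ref{lem:logistic}(a) gives $q_i\le2q_{i-1}$, and therefore $q_{j(r)}(r)\le2\bar q(r)$. In both cases,
\begin{equation}\label{eq:rare}
\E_J\big[q_{\min\{J,j(r)\}}(r)\big]\le3\bar q(r)\le6e^{9(t-r)}\pi_v(t).
\end{equation}

\paragraph{Counting the matches that are played.}
Condition on $J_1,J_2$, and couple Step~2 with the complete play of both tournaments. Let $Z_r$ now count the lineages of both trees. Put $i_a=\min\{J_a,j(r)\}$ for $a=1,2$.

Condition further on the schedule from time $t$ down to a match at time $r$. By memorylessness, the $Z_r+1$ subtrees below this time are independent copies of $\Tree(i_1,r)$ or $\Tree(i_2,r)$. Their winners are exactly the particles that remain just before the match. By Lemma~\ref{lem:exact}, each of them has the minority label with probability $q_{i_1}(r)$ or $q_{i_2}(r)$.

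The match is played only if one of these particles has the minority label. Its conditional probability of being played is thus at most $(Z_r+1)(q_{i_1}(r)+q_{i_2}(r))$. If it is played, its nested call uses fresh randomness and has expected cost at most $c(r)$. As matches occur at rate $8Z_r$, the nested calls of Step~2 have expected cost at most
\[
\int_0^t8\,\E[Z_r(Z_r+1)\mid J_1,J_2]\,\big(q_{i_1}(r)+q_{i_2}(r)\big)\,c(r)\,dr .
\]
Apply~\eqref{eq:Z}, and then average over $J_1,J_2$ using~\eqref{eq:rare}. The result is at most
\[
192\,C_1\,\pi_v(t)\int_0^te^{(C_1+9)(t-r)}c(r)\,dr .
\]
Together with~\eqref{eq:Z} and~\eqref{eq:full}, this proves the lemma for a large enough $C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $c(t)=2C\kappa e^{3Ct}$. Then $C\Phi(t)\le c(t)/2$ and $Ce^{Ct}\le c(t)/(2\kappa)\le\pi_v(t)c(t)/2$. So both bounds in Lemma~\ref{lem:cost} are at most $c(t)$.

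For the analysis, let $\Vel_0(w,r)$ return the exact value $\dot z_w(r)$ at no cost. It is valid by Lemma~\ref{lem:path}. Let $\Vel_{k+1}$ be Algorithm~3 with all nested calls, including the one in Step~3, answered by $\Vel_k$. By induction and Lemmas~\ref{lem:exact} and~\ref{lem:cost}, every $\Vel_k$ is valid and has expected cost at most $c(t)$ at time $t$.

Run $\Sam(u,m,T)$ with $\Vel_k$ in place of $\Vel$. Its output has distribution function $F_{m,T}$, and its expected cost is at most $c(T)$. With the same randomness, this run coincides with the actual run unless it calls $\Vel_0$. Reaching such a call costs at least $k$, so it has probability at most $c(T)/k$. Letting $k\to\infty$ shows that the actual run terminates almost surely, with an output $s\sim F_{m,T}$. By Fatou's lemma its expected cost is at most
\[
c(T)=2C\kappa(\kappa+1)^{3C(m+1)}=\kappa^{O(\log(1/\eps))}.
\]

With probability $1-2/(1+e^3)>9/10$ we have $|s-y_u(T)|\le3\mu_m\le3\cdot2^{-m}$. In that event, Lemma~\ref{lem:path} gives
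\[
|f_u(s)-z^*_u|\le|s-\gamma(Qz^*)_u|\le3\cdot2^{-m}+8\cdot2^{-m}\le11\eps/16 .
\]
The initial interpolation adds at most $\eps/4$. \qed

\subsection{Proof of Theorem~\ref{thm:dd}}\label{app:dd}

Resolvents of maximal monotone relations are defined on all of $\R$ and are $1$-Lipschitz. We use two simple facts.

\emph{Rescaling.} Suppose $z_v=G_v(\gamma(Qz)_v)$ with $1$-Lipschitz $G_v:\R\to\R$, and $\norm z\le R$. Then $z/R$ solves the $\kappa$-system with $f_v(y)=\clip_1(G_v(Ry)/R)$. So Theorem~\ref{thm:main} estimates $z_u$ to within $\eps R$.

\emph{Maximum principle.} Let $A$ be $\delta$-DD with $\delta>0$ and positive diagonal. If $|e_v|=\norm e$, then $e_v(Ae)_v\ge\delta e_v^2$. Hence $\norm{A^{-1}}\le1/\delta$, and for every $\eta\ge0$,
\begin{equation}\label{eq:max}
\text{if }e_v(Ae)_v\le0\text{ whenever }|e_v|>\eta,\text{ then }\norm e\le\eta .
\end{equation}

\paragraph{Part 1.}
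Put $P_{vw}=-S_{vw}/S_{vv}$ for $w\ne v$, and $P_{vv}=0$. Then~\eqref{eq:incl} is equivalent to
\[
z_v=\res_{v,1/S_{vv}}\big(b_v/S_{vv}+(Pz)_v\big).
\]
With $\kappa=1+S_{\max}/\delta$ we have $\norm P\le\gamma$. In particular, the solution exists and is unique. Set $Q=P/\gamma$. To answer a step query at $v$, draw $w$ by a random walk query and put $\sigma=-\sgn(S_{vw})\,d_v/(\gamma S_{vv})$. If $d_v=0$, return $(v,0)$. Rescaling finishes the proof.

\paragraph{Part 2.}
As in~\cite{FLP25}, we shift the diagonal. Put $\tau=\eps S_{\max}/(8\kappa_\infty)$ and $A=S+\tau I$, so that $\tau\norm{S^{-1}}\le\eps/8$. From $A^{-1}=(I-\tau A^{-1})S^{-1}$ we get $\norm{A^{-1}}\le2\norm{S^{-1}}$. Thus $x=\tau A^{-1}z^*$ satisfies $\norm x\le\eps R/4$.

Let $z'$ solve~\eqref{eq:incl} with $A$ in place of $S$. Put $\lambda=b-Sz^*$, $\lambda'=b-Az'$ and $e=z^*-z'-x$. Then $Ae=\lambda'-\lambda$. If $|e_v|>\norm x$, then $z^*_v-z'_v$ has the sign of $e_v$, and monotonicity of $\phi_v$ gives $e_v(\lambda_v-\lambda'_v)\ge0$. By~\eqref{eq:max}, $\norm e\le\norm x$. So $\norm{z^*-z'}\le\eps R/2$.

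Now apply Part~1 to $A$, with margin $\tau$, bound $2R$ and accuracy $\eps/4$. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Put $R=\beta/\delta$. Since $\norm{Sz^*}\le\beta$, we have $\norm{z^*}\le R$. Let
\[
\alpha=\frac{\eps}{4\delta},\qquad A=I+\alpha S,\qquad \gamma=\frac1{1+\alpha\delta},\qquad Q=\frac{A^{-1}}{\gamma}.
\]
Then $\norm Q\le1$, and $\gamma=1-1/\kappa$ for $\kappa=1+4/\eps$. Let $z'$ be the unique solution of
\[
z'_v=\res_{v,\alpha}\big(\alpha b_v+\gamma(Qz')_v\big).
\]

We compare $z'$ with $z^*$. Put $x=A^{-1}z'$, so that $z'-x=\alpha Sx$. The definition of the resolvent gives $b_v-(Sx)_v\in\phi_v(z'_v)$. In particular $\norm{Sx}\le\beta$, and so $\norm{z'-x}\le\alpha\beta$. Let $e=z^*-x$. If $|e_v|>\alpha\beta$, then $z^*_v-z'_v$ has the sign of $e_v$, and monotonicity gives $e_v(Se)_v\le0$. By~\eqref{eq:max},
\[
\norm{z^*-z'}\le2\alpha\beta=\eps R/2 .
\]
After rescaling by $2R$, Theorem~\ref{thm:main} estimates $z'_u$ to within $\eps R/2$ in $(1/\eps)^{O(\log(1/\eps))}$ expected operations, counting each step query as one.

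We implement a step query by the walk of~\cite[Lemma~3.1]{FLP25} on $A$. Put $m_w=A_{ww}-\alpha d_w\ge1+\alpha\delta$. The walk starts at $v$. At a vertex $w$ it stops with probability $m_w/A_{ww}$, and otherwise it moves by a random walk query. Let $w$ be its last vertex, and let $\varsigma$ be the product of $\sgn(-A_{aa'})$ over the edges $(a,a')$ it traverses. That lemma states that $\E[\varsigma\,\xi_w/m_w]=(A^{-1}\xi)_v$ for every vector $\xi$. So we may return $w$ and $\sigma=\varsigma(1+\alpha\delta)/m_w\in[-1,1]$.

The expected length of the walk is at most $(1+\alpha S_{\max})/(1+\alpha\delta)\le S_{\max}/\delta$. Each walk uses fresh randomness, so the two expected costs multiply. \qed

\subsection{Proof of Corollary~\ref{cor:nested}}

Extend each $f_{t,x}$ by constants to $\R$. Put $\kappa=D+1$ and $a_t=\gamma^{D-t}\in[1/e,1]$. The vertices are the pairs $(t,x)$, and the function at $(t,x)$ is $y\mapsto a_tf_{t,x}(y/a_t)$. A step query samples a transition and returns $\sigma=1$, except at $t=D$, where $\sigma=0$. Since $a_t=\gamma a_{t+1}$, the solution of this $\kappa$-system is $a_tZ_t(x)$. Apply Theorem~\ref{thm:main} with accuracy $\eps/e$, and divide by $a_0$. \qed

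\subsection{Proof of Theorem~\ref{thm:fj}}

The optimality condition for~\eqref{eq:fj} is~\eqref{eq:incl} with $S=I+L$ and $\phi_v=\partial c_v$. Here $\delta=1$ and $S_{\max}=W+1$. Projecting all coordinates onto $[0,1]$ increases no term of~\eqref{eq:fj}, so the unique minimizer lies in $[0,1]^n$. The first claim is Theorem~\ref{thm:dd} with $R=1$. The second is Theorem~\ref{thm:bounded} with $\beta=2$ and accuracy $\eps/2$. \qed

\section{Omitted Proofs for Lower Bound}\label{app:lb}

\subsection{Separation between the two solutions}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The claim for $b^0$ is clear. Fix the favored children, and write $b=b^1$ and $z=z^*$. Replacing each coordinate by its positive part increases no term of~\eqref{eq:edge}, so $z\ge0$.

We have $\Psi'(x)=\max\{x,2x\}$. At an internal vertex $v$, the optimality condition reads
\[
z_v-b_v=k\sum_{w\text{ child of }v}\Psi'(z_w-z_v)+k\,a_v\,(z_{p(v)}-z_v)
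\]
for some $a_v\in\{1,2\}$, with $a_u=0$ at the root. Use $\Psi'(x)\ge2x$ for the favored children and $\Psi'(x)\ge x$ for the other children. This gives
\begin{equation}\label{eq:super}
z_v\ge\nu_vb_v+(1-\nu_v)\sum_wK_{vw}z_w,\qquad \nu_v=\frac1{1+k(9+a_v)}\in\Big[\frac1{12k},\frac1{9k}\Big].
\end{equation}
Here $K$ is the transition kernel that gives weight $2$ to each favored child, weight $1$ to each other child, and weight $a_v$ to the parent.

Let $v_0=u,v_1,\dots$ be the walk with kernel $K$. The vertices $v_0,\dots,v_{2k-1}$ are internal. Iterating~\eqref{eq:super} and dropping nonnegative terms yields
\[
z_u\ge\frac1{12k}\Big(1-\frac1{9k}\Big)^{2k}\sum_{t=k}^{2k-1}\Pr[b_{v_t}=1].
\]
Each step changes the score by $\pm1$. Given the past, it raises the score with probability at least $6/11$. So $X_{v_t}$ stochastically dominates a sum of $t$ independent signs with mean $1/11$. For $k\le t<2k$, Hoeffding's inequality gives
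\[
\Pr[X_{v_t}<k/22]\le e^{-t/968},
\]
which is at most $1/2$ for large $k$. Therefore $z_u\ge\frac1{12}\cdot\frac79\cdot\frac12>\frac1{32}$.
\end{proof}

\subsection{Indistinguishability of the two inputs}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For a fixed vertex $v$, over the random choice of favored children, $X_v$ is a sum of at most $2k$ independent fair signs. By Hoeffding's inequality, $\Pr[b^1_v=1]\le e^{-k/1936}$.

Suppose an algorithm reads $q$ entries in expectation on input $b^0$. Run it on $b^0$ and on the random input $b^1$ with the same internal randomness. The entries read in the first run are independent of $b^1$, and the two runs agree unless one of these entries equals $1$ in $b^1$. So the outputs differ with probability at most $qe^{-k/1936}$.

By Lemma~\ref{lem:gap}, a correct output is at most $1/64$ on $b^0$ and exceeds $1/64$ on $b^1$. Both outputs are correct with probability at least $1/3$. Hence $q\ge e^{k/1936}/3$.
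\end{proof}

\end{document}
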